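# Learning with Unknown Truncation Beyond Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Labeled data are truncated when a sample $(x,y)$ is recorded only if $y$ lies in a survival set $S^\star$. Efficient algorithms for such data have been designed one model at a time. When $S^\star$ is unknown, the recent polynomial-time algorithm of [KMKC26] requires a well-specified linear model.

We show that no model is needed. Let $y=z+\xi$, where $(x,z)$ has an arbitrary joint law, $z$ is bounded and $\xi$ is Gaussian noise. Let $S^\star$ be an unknown union of $k$ intervals of constant mass. We prove that *every statistical query algorithm* for the untruncated population can be run on the truncated samples with polynomial overhead. A query of tolerance $\tau$ costs $\tau^{-4-o(1)}$ samples in any dimension, and the exponent 4 is optimal. The reduction extends to unbounded signals and to truncation that depends on the features. Assuming that noisy parities are hard, it cannot be extended to all algorithms. A second reduction covers every regression algorithm that tolerates a change of feature distribution and a higher noise level.

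## 1 Introduction

Many datasets include a unit only when its outcome lands in a certain range. The income experiments analyzed by Hausman and Wise [HW77] enrolled only families below an earnings limit, and a telescope catalogs only the objects bright enough to detect. Such data are called *truncated*, and the set $S^\star$ of recordable outcomes is the *survival set*. Truncation distorts the outcomes given the features. It also distorts the features, since those that tend to produce surviving outcomes are over-represented.

In this work, we study learning from truncated data without a model linking features to outcomes. A feature $x$ and a real *signal* $z$ are drawn from an arbitrary joint distribution. The outcome is $y=z+\xi$, with independent noise $\xi\sim\mathcal N(0,1)$, and we see $(x,y)$ only if $y\in S^\star$. Truncated linear regression is the case $z=\langle w^\star,x\rangle$. The signal may equally be a neural network of $x$, a mixture of regressions, or any of these plus a disturbance whose law depends on $x$.

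As an example, an analyst of the income data may doubt that earnings are linear in schooling. She may want the best linear approximation, a quantile fit, or a trained network. Each has a standard algorithm on untruncated data, and she would like to keep using it.

**Prior Work.** Daskalakis, Gouleakis, Tzamos and Zampetakis [DGTZ19] gave the first efficient algorithm for truncated linear regression, with $S^\star$ known. For unknown $S^\star$, the algorithms of [LMZ24, VW26] require Gaussian features. Kouridakis, Mehrotra, Kalavasis and Caramanis [KMKC26] allow sub-Gaussian features, and run in $\mathrm{poly}(dk/\varepsilon)$ time when $S^\star$ is a union of $k$ intervals. They propose going beyond the linear setting as a next step. All of these analyses rely on an exactly correct parametric model, so each new model would need a new algorithm. We ask whether this can be avoided.

> **Main Question.** Can an algorithm designed for untruncated data be run, as a black box and with polynomial overhead, on data truncated to an unknown set?

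**Our Contributions.** We answer this question affirmatively for statistical query (SQ) algorithms [Kea98], which access the data through approximate expectations. They include gradient, moment and spectral methods and the low-degree algorithm. We use the following assumptions.

**Assumption 1 (Survival Probability).** $\alpha^\star:=\Pr[y\in S^\star]\ge\alpha$ for a known constant $\alpha>0$.

**Assumption 2 (Tails of the Signal).** For known constants $B\ge1$ and $p\in[2,\infty]$, we have $\Pr[|z|>t]\le2e^{-(t/B)^p}$ for all $t>0$. For $p=\infty$ this means $|z|\le B$.

**Assumption 3 (Union of Intervals).** $S^\star$ is a union of at most $k$ intervals, for a known $k$.

We make three remarks about them.

1. Assumptions 1 and 3 are those of [KMKC26]. Some restriction on an unknown $S^\star$ is needed even when $z$ is constant [DGTZ18].
2. Nothing is assumed about the features or about how $z$ depends on them.
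3. The noise only needs a Gaussian component. For example, Gaussian noise of unknown, feature-dependent variance between $1$ and $O(1)$ is covered with $p=2$, by moving the excess into $z$.

**Theorem 1.1 (Informal; see Theorem 3.1 and Corollary 3.2).** *Suppose Assumptions 1–3 hold and the signal is bounded. Any algorithm that makes $Q$ statistical queries of tolerance $\tau$ to the untruncated population can be simulated from*
$$\widetilde O\big(Q\,\tau^{-4-o(1)}+k\,\tau^{-2-o(1)}\big)$$
*truncated samples. Apart from evaluating the queries, the simulation takes time nearly linear in this number.*

The table gives the number of samples per query for each $p$. The middle column is tight (Theorem 3.7). In the last column, all outcomes above a fixed level survive and the rule below that level is arbitrary (Theorem 3.4).

| Signal | Unknown union of intervals | One-sided truncation |
|---|---|---|
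| bounded | $\tau^{-4\pm o(1)}$ | $\tau^{-2-o(1)}$ |
| $2<p<\infty$ | $\tau^{-4\frac{p-1}{p-2}\pm o(1)}$ | $\tau^{-2-o(1)}$ |
| sub-Gaussian | $\tau^{-\Theta(\log\log(1/\tau))}$ | $\mathrm{poly}(1/\tau)$ |

As consequences, we can minimize any convex Lipschitz population risk and solve misspecified least squares (Appendix A). To our knowledge, neither had a polynomial-time guarantee at this generality, even for known $S^\star$.

Two further results address algorithms outside the SQ model. Under a cryptographic assumption, truncation to $[-1,1]$ makes an efficiently learnable class hard (Theorem 3.8). On the other hand, when $z=f(x)$, truncated samples can be converted into ordinary regression samples with a different feature distribution and more noise (Theorem 3.6). This conversion allows signals of polynomial size, and it recovers the main theorem of [KMKC26] as a special case.

**Technical Overview.** The approach of [KMKC26] fits a rough linear model, uses it to learn $S^\star$, and then optimizes a likelihood. We have no likelihood, so we repair the samples instead.

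**Issue I: Restoring the features.** Reweighting the data by a nonnegative function of $y$ cannot work. If $S^\star=[0,\infty)$, every such reweighting favors $z=-1$ over $z=-2$. We therefore allow negative weights. Writing $\gamma$ for the standard normal density, we build a signed kernel $K$, supported on surviving outcomes, with
$$\int K(y,y')\,\gamma(y-z)\,dy\approx\gamma(y'-z).$$
The kernel does not depend on $z$, so the identity can be averaged over any law of $(x,z)$. This is why neither the model nor the dimension matters.

**Issue II: Controlling the extrapolation.** The ratio $\gamma(y-z)/\gamma(y)$ is an entire function of $y$, and $K$ extrapolates it by a polynomial. The weights are large, so even rare signals on which the extrapolation diverges would ruin the estimate. We fit a polynomial of degree $M$ but keep only its first $m+1$ coefficients, with $M$ a constant multiple of $m$. The error is then tiny for typical $z$ and at most 3 for every $z$.

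**Issue III: Learning the set without a model.** The kernel needs only a *core*: a set of constant length that is almost contained in $S^\star$. A histogram of the outcomes provides one, so no warm start is required.

### 1.1 Related Works

**Truncated Regression.** With a known survival set, efficient algorithms also exist for sparse regression [DRZ20], unknown noise variance [DSYZ21], and logistic and probit models [IZD20]. In well-specified exponential-family regression, outcome-dependent selection can be eliminated by conditioning on pairs of samples [LQ00]. That device yields a particular loss function, but it does not give access to the population.

**Extrapolation.** The closest technique to ours is that of Tai and Aragam [TA23]. They estimate the mixing moments of a univariate Gaussian mixture with bounded means, at a polynomial rate, when the survival set and the number of missing samples are known. Our dual polynomials are a variant of their biorthogonal ones. We add arbitrary features, an unknown set of unknown mass, control over all signals, and sharp exponents. The statistical Taylor theorem of [DKTZ21] extrapolates smooth densities from a known set, at a cost exponential in the dimension. Extrapolation of analytic functions by least squares is analyzed in [DT19].

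**Reductions from Corrupted Data.** Our main theorem is an analogue for truncation of Kearns's theorem for classification noise [Kea98] and of the SQ simulation from coarse labels in [FKKT21]. Signed weights for noisy labels appear in [NDRT13]. In these settings every feature vector is seen, whereas truncation deletes it. Theorem 3.6 uses the Gaussian splitting trick from selective inference [TT18, RY23, LDWR25]. Theorem 3.7 uses moment matching, as in [CL11].

## 2 Preliminaries and Model

**Notation.** We write $|A|$ for Lebesgue measure and $G$ for an independent standard normal variable. The moments $\mu_j:=\mathbb E|G|^j$ satisfy $\mu_j\le\sqrt{j!}$, by induction from $\mu_{j+2}=(j+1)\mu_j$. Except in Theorem 3.6 and its consequences, constants and $o(1)$ terms may depend on $\alpha,B,p$. They never depend on $k$ or on the feature space. The notation $\widetilde O$ hides polylogarithmic factors. Running time counts arithmetic operations on reals and draws of uniform or Gaussian variables.

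**Definition 1 (Truncated Learning Model).** Let $P$ be a distribution of $(x,z)$ on $\mathcal X\times\mathbb R$, for a measurable space $\mathcal X$. Let $y=z+\xi$, with $\xi\sim\mathcal N(0,1)$ independent of $(x,z)$. The *population* $\mathcal P$ is the law of $(x,y)$. The learner receives i.i.d. samples from $\mathcal P$ conditioned on $y\in S^\star$, and knows neither $P$ nor $S^\star$. We write $\mathcal D$ and $\mathcal D_{\rm obs}$ for the law of $x$ before and after conditioning.

A *statistical query of tolerance $\tau$* is a measurable $q:\mathcal X\times\mathbb R\to[-1,1]$. A valid answer is any number within $\tau$ of $\mathbb E_{\mathcal P}\,q(x,y)$.

**Definition 2 (Signed Sampler).** A *$(\tau,W)$-signed sampler* is a randomized map from an observed sample $(x,y)$ to a triple $(x,y',\omega)$ with $|\omega|\le W$, such that every measurable $q:\mathcal X\times\mathbb R\to[-1,1]$ satisfies
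$$\big|\mathbb E_{\rm obs}[\omega\,q(x,y')]-\mathbb E_{\mathcal P}\,q(x,y)\big|\le\tau .$$

**Fact 2.1 (Remez and Bernstein inequalities; see [BE95]).** *Let $h$ be a real polynomial of degree at most $M$, and let $\|h\|=\max_{[-1,1]}|h|$.*

1. *If $E\subseteq[-1,1]$ has positive measure, then $\|h\|\le(8/|E|)^M\sup_E|h|$.*
2. *On the complex unit circle, $|h|\le(1+\sqrt2)^M\|h\|$. Hence every coefficient of $h$ is at most $3^M\|h\|$ in absolute value.*

## 3 Our Results

Our main result is that a signed sampler can be learned from the observed outcomes alone. Its weights are bounded by
$$W_p(\tau)=\begin{cases}\tau^{-\frac{p}{p-2}-o(1)}&p>2,\\[2pt] \tau^{-O(\log\log(1/\tau))}&p=2,\end{cases}\tag{1}$$
where $p/(p-2)=1$ for $p=\infty$.

**Theorem 3.1.** *Suppose Assumptions 1–3 hold. Let $\tau,\delta\in(0,1/2)$ and $W=W_p(\tau)$. Algorithm 1 draws*
$$n_0=\widetilde O\big(kW/\tau+W^2/\tau^2\big)$$
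*samples, runs in time $\widetilde O(n_0)$, and with probability at least $1-\delta$ outputs a $(\tau,W)$-signed sampler. The sampler takes polylogarithmic time per sample.*

We may assume that $\tau$ is below a small constant. Given a window radius $T\ge1$, a relative length $a\in(0,2]$ and a degree $M$, the parameters are
$$\eta=\frac{\tau}{30},\qquad r=B\ln^{1/p}\frac2\eta,\qquad m=\min\big\{j\ge4r^2:\ r^j\le\eta\sqrt{j!}\big\},$$
$$\Lambda=\frac{768}{a^2},\qquad H=\sum_{j=0}^m\mu_jT^{-j},\qquad W_0=\frac{H\Lambda^{M+1}}{\gamma(T)} .$$

**Algorithm 1: Learning a signed sampler**

*Phase I: Find a core.*

1. Using Assumption 2, fix a constant $T\ge1$ with $\Pr[|y|>T]\le\alpha/4$. Set $a=\alpha/(2T)$ and $M=2m$.
2. Split $[-T,T]$ into $N=\lceil4kTW_0/\eta\rceil$ equal cells. Draw $\lceil4N\ln(2N/\delta)\rceil$ outcomes, and let $A$ be the union of the nonempty cells.

*Phase II: Extrapolate.*

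3. By inverting a moment matrix, find the polynomials $\pi_0,\dots,\pi_m$ of degree at most $M$ with $\int_{A/T}\pi_j(u)u^i\,du=\mathbf 1\{i=j\}$ for $0\le i\le M$.
4. Define the following map on samples $(x,y)$. Draw $J\in\{0,\dots,m\}$ with probability $\mu_JT^{-J}/H$. Draw $y'$ with density $|y'|^J\gamma(y')/\mu_J$, which is a random sign times the norm of a standard Gaussian in $\mathbb R^{J+1}$. Set
$$\omega_0=\mathbf 1\{y\in A\}\cdot\frac{H\,\pi_J(y/T)}{T\,\gamma(y)}\cdot\mathrm{sign}(y')^J .$$
5. Let $\bar\omega$ be the average of $\omega_0$ over $\lceil2W_0^2\eta^{-2}\ln(4/\delta)\rceil$ fresh samples.
6. Return the map $(x,y)\mapsto(x,y',\omega_0/\bar\omega)$.

**Corollary 3.2 (SQ Simulation).** *Under Assumptions 1–3, any $Q$ adaptive statistical queries of tolerance $\tau$ can be answered, with probability $1-\delta$, from $n_0+O(QW^2\tau^{-2}\log(Q/\delta))$ truncated samples.*

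*Proof.* Learn a $(\tau/2,W)$-signed sampler with failure probability $\delta/2$. Answer each query $q$ by averaging $\omega\,q(x,y')$ over a fresh batch. Hoeffding's inequality and a union bound complete the proof. ∎

The queries are answered under the original feature distribution. So the corollary also covers algorithms that need Gaussian or uniform features, although the observed features are neither. The constants hidden in (1) can be exponential in a power of $B/\alpha$, and we do not claim that the dependence on $k$ is optimal.

**Outline of This Section.** Section 3.1 isolates the extrapolation step, and Section 3.2 applies it to feature-dependent truncation. Section 3.3 treats algorithms outside the SQ model. Section 3.4 gives the lower bounds. Proofs are in the appendices.

### 3.1 Extrapolating from a Core

Phase II does not use the form of $S^\star$. We apply it in two regimes:

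- **Regime I:** $T$ and $a$ are constants, and $M=2m$.
- **Regime II:** $T=\sqrt m$, $a=1/2$, and $M=\lceil4e\Lambda^2\rceil\,m$.

**Proposition 3.3 (From a Core to a Sampler).** *Suppose Assumption 2 holds, and samples are deleted by any rule that depends on $(x,z,y)$ and on fresh randomness. In either regime, let $(A_x)$ be a measurable family of subsets of $[-T,T]$ such that, in the population,*
$$\Pr\big[|A_x|<aT\big]\le\eta\qquad\text{and}\qquad\Pr\big[y\in A_x\text{ and the sample is deleted}\big]\le\eta/W_0 .$$
*Run Phase II with $A_x$ in place of $A$, setting $\omega_0=0$ when $|A_x|<aT$. With probability $1-\delta/2$, the result is a $(\tau,2W_0)$-signed sampler.*

*In Regime I, $2W_0$ obeys the bound (1). In Regime II, $W_0=\tau^{-o(1)}$ if $p>2$, and $W_0=\mathrm{poly}(1/\tau)$ if $p=2$.*

### 3.2 Truncation That Depends on the Features

The first extension describes a survey that is complete above some brightness and arbitrarily incomplete below it. It includes truncation to an unknown half-line $[c,\infty)$ of constant mass.

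**Theorem 3.4 (One-Sided Truncation).** *Suppose Assumption 2 holds and, for a known constant $b$, every sample with $y\ge b$ survives. Other samples may be deleted by any rule as in Proposition 3.3. Then a $(\tau,W)$-signed sampler can be learned, with probability $1-\delta$, from $\widetilde O(W^2/\tau^2)$ samples in nearly linear time. Here $W=\tau^{-o(1)}$ if $p>2$ and $W=\mathrm{poly}(1/\tau)$ if $p=2$, with constants that also depend on $b$.*

The second extension allows a survival set in $\mathcal X\times\mathbb R$. It reduces the problem to learning that set from positive examples, whatever the downstream task.

**Theorem 3.5 (Joint Truncation).** *Suppose $|z|\le B$. Let samples survive when $(x,y)\in S^\star$, where $S^\star$ is an unknown member of a known class of VC dimension $V\ge1$. Suppose $\Pr[(x,y)\in S^\star\mid x]\ge\alpha$ for almost every $x$. Then a $(\tau,\tau^{-1-o(1)})$-signed sampler can be learned, with probability $1-\delta$, from $\widetilde O(V\tau^{-4-o(1)})$ samples.*

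The algorithm makes one call to a positive-only learner, which need not be efficient. For each sample, it then integrates $O(\log(1/\tau))$ monomials over one fiber of the learned set and solves a linear system of that size.

### 3.3 Beyond Statistical Queries

An arbitrary algorithm needs actual samples. We can supply them when the signal is a function of the features.

**Theorem 3.6 (Unweighted Samples).** *Let $z=f(x)$ for an unknown $f$ with $\mathbb E|f(x)|\le R$, where $R\ge 1$ is known. Suppose Assumptions 1 and 3 hold, with $\alpha$ not necessarily constant. Given $N$ and $\varepsilon,\delta\in(0,1/2)$, a two-phase algorithm runs in time $\mathrm{poly}(N,k,R,1/\alpha,1/\varepsilon,1/\delta)$ and uses a known noise level $\varsigma=\widetilde O(k/(\alpha\varepsilon))$. With probability $1-\delta$, its first phase determines a feature distribution $\mathcal D'$ such that:*

1. *$\mathrm d_{\rm TV}(\mathcal D',\mathcal D_{\rm obs})\le\varepsilon$ and $\mathcal D'\le(2/\alpha)\mathcal D$;*
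2. *the output of the second phase is within total variation distance $2\delta$ of $N$ i.i.d. samples $(x,\,f(x)+\varsigma G)$ with $x\sim\mathcal D'$.*

The level $\varsigma$ depends only polylogarithmically on $N$. So consider any class that can be learned from Gaussian-noise labels, under every feature distribution, in time polynomial in the noise level. Such a class can be learned under unknown truncation in polynomial time. A guarantee $\Pr_{\mathcal D'}[|\hat f-f|>\varepsilon]\le\varepsilon$ becomes $\Pr_{\mathcal D_{\rm obs}}[|\hat f-f|>\varepsilon]\le2\varepsilon$.

In the setting of [KMKC26], $f$ is linear, the features have sub-Gaussian norm at most $\sigma$, and $\mathbb E_{\rm obs}\,xx^\top\succeq\rho^2I$. By item 1, $\mathcal D'$ is sub-Gaussian. By Cauchy–Schwarz, $\mathbb E_{\mathcal D'}\langle v,x\rangle^2\ge\rho^2-O(\sigma^2\sqrt{\varepsilon/\alpha})$ for unit vectors $v$. Taking $\varepsilon$ to be a small multiple of $\alpha\rho^4/\sigma^4$ and running ordinary least squares on the output therefore recovers their polynomial-time guarantee.

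### 3.4 Lower Bounds

The cost $W^2/\tau^2$ of a query is optimal in the sense of the table, even for a known set.

**Theorem 3.7.** *Let $B\ge2$, $\alpha\le2/5$, $S^\star=[-1,1]$ and $x\equiv1$. Suppose an estimator approximates $\Pr[y\in S^\star]$ within $\tau$, with probability $2/3$, for every $P$ satisfying Assumptions 1 and 2. Then it needs $\tau^{-4\frac{p-1}{p-2}+o(1)}$ samples if $p>2$, and $\tau^{-\Omega(\log\log(1/\tau))}$ samples if $p=2$. The same holds for estimating $\mathbb E\,y$.*

The restriction to SQ algorithms is also needed. In *learning parity with noise* (LPN), one must recover a parity on $d_0$ bits from uniformly random examples whose labels are flipped independently at a fixed rate. At constant rate, the best known algorithms take time $2^{O(d_0/\log d_0)}$ [BKW03].

**Theorem 3.8.** *Assume that LPN at noise rate $1/(1+e^2)$ cannot be solved in time $\exp(O(\log^2d_0))$. Then there is a class of functions $f:\{0,1\}^d\to\{\pm1\}$ with the following property, for uniform $x$ and $z=f(x)$. The function $f$ can be identified in $\mathrm{poly}(d)$ time from untruncated samples, but not from samples truncated to the known set $[-1,1]$.*

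## 4 Conclusion

For bounded signals observed with Gaussian noise, truncation to an unknown union of intervals costs SQ algorithms only a polynomial factor, whatever the model. The simulation is slightly superpolynomial for sub-Gaussian signals, and Theorem 3.7 shows that this is unavoidable.

Several questions remain. Our method needs a continuous outcome, so it does not cover the Poisson and logistic models raised in [KMKC26]. It would also be useful to know which other noise laws allow a polynomial simulation, and for which classes Theorem 3.5 can be made efficient.

## A Further Consequences of Main Result (Theorem 3.1)

In this appendix, Assumptions 1–3 hold and $W=W_p(\varepsilon)$.

**Corollary A.1 (Convex Risk Minimization).** *Let $\mathcal K\subseteq\mathbb R^d$ be closed and convex with diameter at most 1. Let $\ell(w;x,y)$ be convex and 1-Lipschitz in $w$. From $\widetilde O(W^2/\varepsilon^2+kW/\varepsilon)$ truncated samples, projected stochastic gradient descent minimizes $\mathbb E_{\mathcal P}\,\ell(w;x,y)$ over $\mathcal K$ to expected error $\varepsilon$.*

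*Proof.* Apply Theorem 3.1 with $\tau=\delta=\varepsilon/4$, and use the gradient estimates $\omega\nabla\ell(w;x,y')$. Their norm is at most $W$. Applying Definition 2 to $\langle v,\nabla\ell\rangle$ for every unit vector $v$ shows that their bias has norm at most $\tau$.

With step size $1/(W\sqrt n)$, online gradient descent has regret at most $W\sqrt n$ over $n$ steps. The average iterate therefore has expected error at most $W/\sqrt n+\tau+\delta$. Take $n=\lceil4W^2/\varepsilon^2\rceil$. ∎

**Corollary A.2 (Misspecified Least Squares).** *Suppose $x\in\mathbb R^d$ has sub-Gaussian norm $O(1)$ and $\Sigma=\mathbb E_{\mathcal P}\,xx^\top\succeq\Omega(1)\cdot I$. The best linear predictor $\Sigma^{-1}\mathbb E_{\mathcal P}[yx]$ can be estimated to Euclidean error $\varepsilon$, with probability $0.99$, from $n=\widetilde O(dW^2/\varepsilon^2+kW/\varepsilon)$ truncated samples in $\mathrm{poly}(n)$ time.*

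*Proof.* Estimate $\Sigma$ and $\mathbb E_{\mathcal P}[yx]$ by the averages of $\omega xx^\top$ and $\omega y'x$. The observed features are sub-Gaussian, since $\mathcal D_{\rm obs}\le\mathcal D/\alpha$. The variable $y'$ has sub-Gaussian norm $O(\sqrt m)$, and $m=O(\log(1/\tau))$ by Lemma B.3.

So for each unit vector $v$, the functions $\langle v,x\rangle^2$ and $y\langle v,x\rangle$ have sub-exponential norm $O(\sqrt m)$, both in the population and at the sampler's output $(x,y')$. Clipping them at level $O(\sqrt m\log(W/\tau))$ changes the weighted and the population expectations by at most $\tau$. By Definition 2, both estimates thus have bias $\tau\cdot\mathrm{polylog}(1/\tau)$, in operator and Euclidean norm respectively.

Bernstein's inequality and a net over the sphere [Ver18] bound their deviations by $O\big(W\sqrt m(\sqrt{d/n}+d/n)\big)$. Take $\tau=\varepsilon/\mathrm{polylog}(1/\varepsilon)$, which preserves the form of (1). Since $\|\Sigma^{-1}\|$ and $\|\mathbb E_{\mathcal P}[yx]\|$ are $O(1)$, solving the estimated linear system gives the claim. ∎

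For bounded signals this is $\widetilde O(d\varepsilon^{-4-o(1)}+k\varepsilon^{-2-o(1)})$ samples. By Theorem 3.7, the exponent 4 is necessary already for $d=1$.

## B Detailed Proof of Main Result (Theorem 3.1)

### B.1 The Extrapolation Kernel

Fix a measurable $A\subseteq[-T,T]$ with $|A|\ge aT$, and let $A'=A/T$.

**Lemma B.1 (Dual Polynomials).** *The polynomials $\pi_j$ of Step 3 exist and satisfy $\max_{[-1,1]}|\pi_j|\le\Lambda^{M+1}$.*

*Proof.* Let $h$ have degree at most $M$, and let $\|h\|_2$ be its norm in $L^2(A')$. By Markov's inequality, $|h|\le\sqrt{2/a}\,\|h\|_2$ on a subset of $A'$ of measure at least $a/2$. Fact 2.1 gives
$$\max_{[-1,1]}|h|\le\kappa\|h\|_2,\qquad\text{where }\kappa=(16/a)^M\sqrt{2/a}.$$
It also shows that the linear functional sending $h$ to its $j$-th coefficient has norm at most $3^M\kappa$ with respect to $\|\cdot\|_2$.

The Riesz representer of this functional is $\pi_j$, so $\|\pi_j\|_2\le3^M\kappa$. Hence $\max_{[-1,1]}|\pi_j|\le3^M\kappa^2=\Lambda^M\cdot2/a\le\Lambda^{M+1}$. ∎

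In particular, $|\omega_0|\le W_0$. Define
$$K(y,y')=\mathbf 1\{y\in A\}\,\frac{\gamma(y')}{T\gamma(y)}\sum_{j=0}^m\pi_j(y/T)\,(y'/T)^j .$$
Averaging over $J$ and $y'$ in Step 4 gives, for bounded $q$,
$$\mathbb E[\omega_0\,q(x,y')\mid x,y]=\int K(y,y')\,q(x,y')\,dy'.\tag{2}$$
We measure the quality of the kernel by
$$\mathrm{err}(z)=\int\Big|\int K(y,y')\gamma(y-z)\,dy-\gamma(y'-z)\Big|\,dy',$$
and we set $\Gamma=2H\Lambda^{M+1}T^M/\sqrt{M!}$.

**Lemma B.2 (Extrapolation Error).** *Suppose $M\ge\max(m,4T^2)$ and $\Gamma\le1$. Then $\mathrm{err}(z)\le3$ for all $z\in\mathbb R$, and $\mathrm{err}(z)\le2\eta$ for $|z|\le r$.*

*Proof.* We use the identity $\gamma(y-z)=\gamma(y)e^{yz-z^2/2}$. Expanding the exponential and using the definition of $\pi_j$,
$$\int_{A'}\pi_j(u)e^{Tzu}\,du=\frac{(Tz)^j}{j!}+E_j(z),\qquad|E_j(z)|\le2\Lambda^{M+1}\sum_{i>M}\frac{|Tz|^i}{i!},$$
where the bound follows from Lemma B.1 and $|A'|\le2$. Therefore
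$$\int K(y,y')\gamma(y-z)\,dy=\gamma(y')e^{-z^2/2}\sum_{j=0}^m\Big(\frac{(y'z)^j}{j!}+(y'/T)^jE_j(z)\Big).$$
Subtract $\gamma(y'-z)=\gamma(y')e^{-z^2/2}\sum_{j\ge0}(y'z)^j/j!$ and integrate over $y'$. This gives $\mathrm{err}(z)\le I_1+I_2$, where
$$I_1=e^{-z^2/2}\sum_{j>m}\frac{\mu_j|z|^j}{j!},\qquad I_2=2H\Lambda^{M+1}e^{-z^2/2}\sum_{i>M}\frac{|Tz|^i}{i!}.$$

*Arbitrary $z$.* We have $I_1\le e^{-z^2/2}\,\mathbb E\,e^{|zG|}\le2$. Since $z^{2i}/i!\le e^{z^2}$, we also have $e^{-z^2/2}|z|^i\le\sqrt{i!}$. So
$$I_2\le2H\Lambda^{M+1}\sum_{i>M}\frac{T^i}{\sqrt{i!}}\le\Gamma\le1,$$
because $4T^2\le M$ makes each term at most half of the preceding one.

*The case $|z|\le r$.* Since $4r^2\le m$, the same halving argument gives
$$I_1\le\sum_{j>m}\frac{r^j}{\sqrt{j!}}\le\frac{r^m}{\sqrt{m!}}\le\eta .$$
Since $2Tr\le M$, it also gives
$$I_2\le2H\Lambda^{M+1}\frac{(Tr)^M}{M!}=\Gamma\,\frac{r^M}{\sqrt{M!}}\le\frac{r^m}{\sqrt{m!}}\le\eta.\qquad\blacksquare$$

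**Lemma B.3 (Parameters).** *For small $\eta$, the hypotheses of Lemma B.2 hold in both regimes. Moreover, $m=O(\log(1/\eta))$ and $W_0$ satisfies the bounds in Proposition 3.3.*

*Proof.* Let $L=\ln(1/\eta)$. Since $r\ge1$, we have $\sqrt{m!}\ge1/\eta$, so $m\to\infty$ as $\eta\to0$.

If $p=2$, then $r^2=O(L)$. For $j\ge4r^2$ we have $r^j/\sqrt{j!}\le(e/4)^{j/2}$, so $m=O(L)$. Hence $e^{O(m)}=\eta^{-O(1)}$ and $\sqrt{m!}=\eta^{-O(\log L)}$.

If $p>2$, fix $c>2p/(p-2)$ and let $j=\lceil cL/\ln L\rceil$. For large $L$, we have $j\ge4r^2$ and
$$\ln\big(\sqrt{j!}/r^j\big)=\big(c(\tfrac12-\tfrac1p)+o(1)\big)L\ge L .$$
So $m\le(\frac{2p}{p-2}+o(1))L/\ln L$. Hence $e^{O(m)}=\eta^{-o(1)}$ and $\sqrt{m!}\le\eta^{-\frac p{p-2}-o(1)}$.

In Regime I, $H\le(m+1)\sqrt{m!}$ and $(2m)!\ge(m!)^2$. Thus $\Gamma\le e^{O(m)}/\sqrt{m!}\to0$ and $W_0\le e^{O(m)}\sqrt{m!}$.

In Regime II, $\mu_j\le m^{j/2}$ for $j\le m$, so $H\le m+1$. Also $T^M/\sqrt{M!}\le(em/M)^{M/2}\le(2\Lambda)^{-M}$. Thus $\Gamma\le2(m+1)\Lambda2^{-M}\to0$ and $W_0\le e^{O(m)}$.

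In both regimes, $M\ge\max(m,4T^2)$ for large $m$. ∎

### B.2 Proof of Proposition 3.3

Imagine applying Step 4 to a population sample, whether or not it survives. Fix $q$ with $|q|\le1$ and condition on $(x,z)$. If $|A_x|\ge aT$, then by (2) the conditional expectations of $\omega_0q(x,y')$ and $q(x,y)$ differ by at most $\mathrm{err}(z)$. Otherwise they differ by at most 1.

Assumption 2 gives $\Pr[|z|>r]\le\eta$. By Lemmas B.2 and B.3, the unconditional expectations therefore differ by at most $2\eta+3\eta+\eta=6\eta$.

The weight vanishes unless $y\in A_x$, so the deleted samples contribute at most $W_0\cdot\eta/W_0=\eta$. With $\alpha^\star$ denoting the survival probability, we obtain
$$\big|\alpha^\star\,\mathbb E_{\rm obs}[\omega_0\,q(x,y')]-\mathbb E_{\mathcal P}\,q\big|\le7\eta .\tag{3}$$

By Hoeffding's inequality, $|\bar\omega-\mathbb E_{\rm obs}\,\omega_0|\le\eta$ with probability $1-\delta/2$. On this event, (3) with $q\equiv1$ gives $|\alpha^\star\bar\omega-1|\le8\eta\le1/2$. In particular $\bar\omega\ge1/2$, so $|\omega_0/\bar\omega|\le2W_0$. Dividing (3) by $\alpha^\star\bar\omega$ gives, for every $q$,
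$$\big|\mathbb E_{\rm obs}[(\omega_0/\bar\omega)\,q(x,y')]-\mathbb E_{\mathcal P}\,q\big|\le\frac{7\eta+8\eta}{1-8\eta}\le\tau.\qquad\blacksquare$$

### B.3 Putting Everything Together

**Proof of Theorem 3.1.** We check the hypotheses of Proposition 3.3, in Regime I, for $A_x=A$. The population density of $y$ is at most 1, so its observed density is at most $1/\alpha$.

Every nonempty cell meets $S^\star$. If such a cell is not contained in $S^\star$, it contains one of the at most $2k$ boundary points of $S^\star$. Hence
$$\Pr[y\in A\setminus S^\star]\le2k\cdot2T/N\le\eta/W_0 .$$

The window $[-T,T]$ has observed mass at least $3/4$. So the cells of observed mass at least $1/(4N)$ together have observed mass at least $1/2$, and hence length at least $\alpha/2=aT$. By a union bound, all of them are nonempty with probability $1-\delta/2$. On this event, $|A|\ge aT$.

Proposition 3.3 now gives the sampler, and Steps 2 and 5 give the sample bound. Step 3 computes $2M+1$ moments of a union of at most $N$ cells and inverts a matrix of order $M+1=O(\log(1/\tau))$. Step 4 takes one binary search and one polynomial evaluation. This proves the running times. ∎

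**Proof of Theorem 3.4.** Use Regime II with $A_x=[T/2,T]$. For small $\tau$ we have $T/2\ge b$, so no sample in the core is deleted. Proposition 3.3 applies, and Phase I is not needed. ∎

**Proof of Theorem 3.5.** We use Theorem 1.1 of [LMZ25], as restated in [KMKC26, Theorem 3.2], with smoothness exponent 1:

> Let $\mathcal Q,\mathcal R$ be distributions with $\mathcal Q\le\mathcal R/s$, and let $S^\star$ belong to a class of VC dimension $V$. From $\widetilde O((\kappa s)^{-2}(V+\log(1/\delta)))$ samples of $\mathcal R$ and of $\mathcal Q$ conditioned on $S^\star$, one can find $\widehat S$ with $\mathcal Q(\widehat S\triangle S^\star)\le\kappa$, with probability $1-\delta$.

Fix a constant $T\ge1$ with $\Pr[|\xi|>T-B]\le\alpha/2$. Then almost every fiber $S^\star_x\cap[-T,T]$ has length at least $\alpha/2$.

Let $\mathcal Q$ be the population conditioned on $|y|\le T$. Its density with respect to $\mathcal D\otimes dy$ lies in $[\gamma(T+B),1]$ on this strip. Observed samples with $|y|\le T$ are samples of $\mathcal Q$ conditioned on $S^\star$, and they have observed probability at least $1/2$.

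Let $\mathcal R=\mathcal D_{\rm obs}\otimes\mathrm{Unif}[-T,T]$, which we can sample. Every $x$ survives with probability at least $\alpha$, so $\mathcal D\le\mathcal D_{\rm obs}/\alpha$. Hence $\mathcal Q\le(2T/\alpha)\mathcal R$.

Learn $\widehat S$ with failure probability $\delta/2$, and set $A_x=\widehat S_x\cap[-T,T]$ and $a=\alpha/(4T)$. A sample with $y\in A_x$ that is deleted lies in $\widehat S\setminus S^\star$ and in the strip, which has probability at most $\kappa$. By Markov's inequality,
$$\Pr[|A_x|<aT]\le\frac{4\kappa}{\alpha\,\gamma(T+B)} .$$
So Proposition 3.3 applies in Regime I when $\kappa$ is a small constant multiple of $\eta/W_0$. Since $W_0=\tau^{-1-o(1)}$, the sample bound follows. ∎

## C Proof of Theorem 3.6 (Unweighted Samples)

Set
$$\lambda=\min\Big(\frac\varepsilon2,\frac\delta N\Big),\qquad t=\sqrt{2\ln\frac8{\alpha\lambda}},\qquad\theta=\frac{(\alpha\varepsilon)^2}{512(R+1)},\qquad\varrho=\sqrt{2\ln\frac1\theta},$$
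$$\ell=\min\Big(\frac{\alpha\varepsilon}{96k},\frac1{3\varrho}\Big),\qquad h=\min\Big(\ell,\frac{\alpha\lambda}{8k}\Big),\qquad s=\frac\ell t,\qquad\varsigma^2=1+s^{-2}.$$

**The algorithm.** In the first phase, split $\mathbb R$ into cells of length $h$ and draw $\lceil\frac8{h\theta}\ln\frac8{h\theta\delta}\rceil$ outcomes. Let $A$ be the union of the nonempty cells, and let $U=\{u:[u-\ell,u+\ell]\subseteq A\}$.

In the second phase, draw a sample $(x,y)$ and a fresh $G$, and form
$$u=y+sG,\qquad v=y-G/s .$$
Output $(x,v)$ if $u\in U$. Repeat until there are $N$ outputs, giving up after $O(N+\log(1/\delta))$ trials.

At most $8/(h\theta)$ cells have observed mass at least $h\theta/8$. With probability $1-\delta$, all of them are nonempty. We condition on a first phase in which this happens.

**Most samples are accepted.** Let $g$ be the population density of $y$. Call $y$ *good* if $g(y)\ge\theta$ and $y$ is farther than $3\ell$ from the boundary of $S^\star$. With $R'=16(R+1)/(\alpha\varepsilon)$, Markov's inequality gives
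$$\Pr[g(y)<\theta]\le\Pr[|y|>R']+2R'\theta\le\alpha\varepsilon/8 .$$
The boundary condition fails with probability at most $12k\ell\le\alpha\varepsilon/8$. So an observed outcome is good with probability at least $1-\varepsilon/4$.

Fix a good $y\in S^\star$. Since $\gamma(\varrho)\le\theta/2$, signals with $|y-z|\le\varrho$ contribute at least $\theta/2$ to $g(y)=\mathbb E\,\gamma(y-z)$. For such signals and $|\Delta|\le3\ell\le1/\varrho$,
$$\gamma(y+\Delta-z)\ge e^{-1-1/(2\varrho^2)}\,\gamma(y-z)\ge\gamma(y-z)/4 .$$
Hence $g\ge\theta/8$ on $[y-3\ell,y+3\ell]$, and this interval lies in $S^\star$. Every cell meeting $[y-2\ell,y+2\ell]$ therefore has observed mass at least $h\theta/8$, and so is part of $A$. If also $|G|\le t$, then $u\in U$.

Since $\Pr[|G|>t]\le\alpha\lambda/4\le\varepsilon/4$, an observed sample is accepted with probability at least $1-\varepsilon/2$. By a Chernoff bound, the second phase gives up with probability at most $\delta$.

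**Accepted samples are untruncated.** Form $u$ and $v$ from a population sample. Given $x$, they are jointly Gaussian with covariance $1-s/s=0$, and so they are independent. Moreover $v\sim\mathcal N(f(x),\varsigma^2)$.

Let $\mathcal D'$ be the law of $x$ given $u\in U$. Conditioned on $u\in U$, the pair $(x,v)$ is then *exactly* distributed as $(x,f(x)+\varsigma G)$ with $x\sim\mathcal D'$.

The algorithm also conditions on $y\in S^\star$. If $u\in U$ and $|G|\le t$, then $y\in A$. As in Appendix B.3, $|A\setminus S^\star|\le2kh$. Therefore
$$\Pr[u\in U,\ y\notin S^\star]\le\alpha\lambda/4+2kh\le\alpha\lambda/2,\qquad\Pr[u\in U]\ge\alpha(1-\varepsilon/2)\ge\alpha/2 .$$
So the extra conditioning changes the law of each output by at most $\lambda\le\delta/N$ in total variation. This proves item 2.

The law of an accepted $x$ is within $\lambda\le\varepsilon/2$ of $\mathcal D'$ and within $\varepsilon/2$ of $\mathcal D_{\rm obs}$. Also, $\Pr[u\in U]\ge\alpha/2$ gives $\mathcal D'\le(2/\alpha)\mathcal D$. This proves item 1. ∎

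## D Necessity of the Overhead and of the SQ Restriction

### D.1 Proof of Theorem 3.7

We construct two populations whose truncated laws nearly coincide. In this proof, $m$ is an even integer, $r\in[1,m]$, and $h=r/m$. Define the signed measure
$$\nu=2^{-m}\sum_{i=0}^m(-1)^{m-i}\binom mi e^{(ih)^2/2}\,\delta_{ih}.$$
It is supported on $[0,r]$ and has total variation $\|\nu\|\le e^{r^2/2}$.

By the mean value theorem for finite differences, $\int F\,d\nu$ equals $(h/2)^m$ times the $m$-th derivative of $F(z)e^{z^2/2}$ at some point of $[0,r]$. The functions $e^{z^2/2}$ and $ze^{z^2/2}$ have nonnegative Taylor coefficients. Hence $\int z\,d\nu\ge0$, and
$$\Delta:=\nu(\mathbb R)\ge\Big(\frac h2\Big)^m\frac{m!}{2^{m/2}(m/2)!}\ge\Big(\frac r{4\sqrt m}\Big)^m .$$
On the other hand, for $|y|\le1$ the binomial theorem gives
$$|(\nu*\gamma)(y)|=\gamma(y)\Big|\frac{e^{yh}-1}2\Big|^m\le\gamma(y)\,h^m\le\gamma(y)\,\Delta\Big(\frac4{\sqrt m}\Big)^m.\tag{4}$$

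Let $L=\ln(1/\tau)$, $\lambda=10\tau/\Delta$ and $\theta=e^{-(r/B)^p}/(100r)$. For $p=\infty$, we take $r=1$ and read $(r/B)^p$ as 0. Suppose that
$$m\ln(4\sqrt m/r)+r^2/2+(r/B)^p+\ln(1000r)\le L.\tag{5}$$
Then $\lambda\|\nu\|\le\theta$. Define two laws for $z$:
$$P_0=(1-\lambda\|\nu\|)\,\delta_{-1}+\lambda|\nu|,\qquad P_1=\frac{P_0+\lambda\nu}{1+10\tau}.$$
Both are probability measures that put mass at most $2\theta$ on $[0,r]$ and the rest at $-1$. Since $B\ge2$, both satisfy Assumption 2. Both have survival probability at least $0.98\Pr[0\le G\le2]>0.46$.

**The truncated laws are close.** Let $g_0,g_1$ be the population densities of $y$. On $[-1,1]$ we have $g_0\ge0.99\gamma(2)\ge0.05$. So by (4), on this interval,
$$\Big|\frac{(1+10\tau)g_1}{g_0}-1\Big|\le\zeta:=100\tau\,(4/\sqrt m)^m .\tag{6}$$
The factor $1+10\tau$ cancels on conditioning. The truncated laws therefore have $\chi^2$-divergence $O(\zeta^2)$, and distinguishing them with probability $2/3$ takes $\Omega(\tau^{-2}(m/16)^m)$ samples.

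**The targets are far.** We will have $m\to\infty$, so $\zeta=o(\tau)$. By (6), the survival probabilities differ by at least $(4.6-o(1))\tau>2\tau$. Also $\mathbb E_{P_0}z\le-0.99+\theta r\le-0.98$, so
$$\mathbb E_{P_1}y-\mathbb E_{P_0}y=\frac{\lambda\int z\,d\nu-10\tau\,\mathbb E_{P_0}z}{1+10\tau}>2\tau .$$
An estimator of either target would thus distinguish the two laws.

**Choice of parameters.** For $p>2$, fix $c<2p/(p-2)$, and take $r=(L/\ln L)^{1/p}$ and $m\sim cL/\ln L$. The left side of (5) is $(c(\frac12-\frac1p)+o(1))L\le L$, and $(m/16)^m=\tau^{-c+o(1)}$. Letting $c$ increase to $2p/(p-2)$ gives the exponent $2+\frac{2p}{p-2}=4\frac{p-1}{p-2}$.

For $p=2$, take $m\sim L/4$ and $r=\sqrt m$. The left side of (5) is at most $(\ln4+3/4)m+o(L)\le L$, and $(m/16)^m=\tau^{-\Omega(\log L)}$. ∎

### D.2 Proof of Theorem 3.8

Let $d=\lceil\exp(\ln^2d_0)\rceil$. The class consists of the $\pm1$-valued parities of subsets of the first $d_0$ coordinates.

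**Without truncation.** Keep only the samples with $|y|\ge\ln d_0$. Each is kept with probability $\exp(-O(\log^2d_0))=1/\mathrm{poly}(d)$, independently of $x$. Given $x$ and $|y|$, the sign of $y$ differs from $f(x)$ with probability $1/(1+e^{2|y|})\le d_0^{-2}$.

So with probability at least $0.99$ for large $d_0$, the first $d_0+10$ kept samples all have the correct sign, and their first $d_0$ coordinates span $\mathbb F_2^{d_0}$. Gaussian elimination then recovers $f$ in $\mathrm{poly}(d)$ time.

**With truncation.** Take an LPN example $(x,\beta)$ with $\beta\in\{\pm1\}$, and pad $x$ with random bits to length $d$. At noise rate $1/(1+e^2)$, we have $\mathbb E[\beta\mid x]=f(x)\tanh1$. By rejection sampling, draw $y\in[-1,1]$ with density
$$\frac{\gamma(y)}Z\Big(\cosh y+\beta\,\frac{\sinh y}{\tanh1}\Big),\qquad Z=\int_{-1}^1\gamma(y)\cosh y\,dy .$$
This is a probability density, because $|\tanh y|\le\tanh1$ on $[-1,1]$ and $\sinh$ is odd.

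Averaging over $\beta$, the density of $y$ given $x$ is $\gamma(y)e^{f(x)y}/Z$, which is proportional to $\gamma(y-f(x))$ on $[-1,1]$. Both values of $f(x)$ have the same survival probability, so the observed features in the truncated model are uniform. Hence $(x,y)$ is exactly a truncated sample.

A $\mathrm{poly}(d)$-time algorithm for the truncated problem would therefore solve LPN in time $\exp(O(\log^2d_0))$. ∎
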